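# LOCAL MINIMA OF THE ALIGNED TENSOR NUCLEAR NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine all local minimizers of the tensor nuclear norm on stacks of $V$ orthonormal $n\times c$ embeddings with $n\ge Vc$. This penalty, combined with orthogonal alignment, has been proposed for making the views of a clustering model agree. We show that its local minimum values are among $c$, $c+(\sqrt2-1)$, and $c+2(\sqrt2-1)$. At a spurious minimizer, one or two directions rotate with the view index and all others are shared. The usual nonconvex rank surrogates have exactly the same local minimizers. Solving the alignment globally removes the spurious ones if and only if $V\in\{2,4\}$. A projection-product consensus term destabilizes the remaining ones at a sharp weight ratio, equal to $1$ or $\sqrt2$. Finally, we compute the barrier around a rotating direction and obtain explicit parameter ranges in which the full clustering model has a nonglobal local minimizer for every dataset.

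## 1 INTRODUCTION

Tensor methods for multi-view clustering stack one representation per view and penalize the tensor nuclear norm (TNN) of the stack. For three views represented by unit vectors $f_v$, and orthonormal vectors $a,b$, compare

$$
\begin{aligned}
\text{Consensus:}\quad & f_v=a, && \mathrm{TNN}=1,\\
\text{Rotation:}\quad & f_v=a\cos(2\pi v/3)+b\sin(2\pi v/3), && \mathrm{TNN}=\sqrt2 .
\end{aligned}
$$

The second stack consists of three different lines. Nevertheless, no small perturbation lowers its penalty, and neither does any change of signs.

This example concerns DTMVC (Anonymous, 2027), which applies the TNN along the view mode to orthogonally aligned embeddings and adds a projection-product consensus term. Its convergence theorem guarantees stationary accumulation points, without describing them. We ask: *if the aligned penalty cannot be lowered locally, how much can the views still disagree?*

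The question has two difficulties. First, the TNN is concave in the Gram matrix of the stack and nonsmooth wherever a Fourier slice loses rank, so one might expect many unrelated local minima. Second, orthonormality is imposed view by view, while the penalty is evaluated frequency by frequency. A descent direction must respect both structures.

The answer turns out to be a short list. We establish the following.

- We classify all local minimizers for $n\ge Vc$, simultaneously for the TNN and its concave surrogates. The views always share $c-2$ dimensions, and $c-1$ when $V$ is odd.
- We classify the local minimizers that survive exact alignment and find the sharp weight at which projection products destabilize them.
- We compute an exact barrier, independent of $n$, $c$, and $V$, and use it to locate spurious minima of the full model for arbitrary data.

## 2 RELATED WORK

**Tensor regularization.** We use the TNN in the normalization of Lu et al. (2020). Tensor penalties are common in multi-view clustering (Xie et al., 2018), often with nonconvex surrogates (Dou & Ding, 2026). Many such models transform along the sample mode, a choice examined by Ji et al. (2026). Our results concern the view mode. Agyei-Kodie et al. (2026) exclude spurious local minima in factorized low-tubal-rank sensing under restricted isometry, where the objective is smooth and unconstrained. Projection products were developed for joint subspace estimation by Sergazinov et al. (2025).

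**Landscapes under orthogonality constraints.** The closest general theory is that of Boumal (2015) for smooth functions of the Gram matrix on products of Stiefel manifolds. It shows that rank-deficient second-order critical points give KKT points of a lifted problem. For a concave cost, this does not identify the points or their values. We borrow its use of spare dimensions and the rank reduction of Pataki (1998). For synchronization costs, which are linear in the Gram matrix, a few extra dimensions remove spurious minima under suitable conditions (McRae & Boumal, 2024; Ling, 2026). Our minimizers resemble the twisted states of oscillator rings (Wiley et al., 2006), but they persist in every ambient dimension.

In frame theory, local minimizers of convex potentials are global and do not depend on the potential (Benedetto & Fickus, 2003; Massey et al., 2016). We find the same independence for concave penalties, although local minimizers need not be global. Our main perturbation rescales one vector of a tight frame and restores tightness, as in Forster (2002), but does so to concentrate the weights. We know of no earlier classification for the TNN on orthonormal slices.

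## 3 PROBLEM FORMULATION

**Notation.** Let $V\ge2$ and $1\le c<n$. Views are indexed by $v\in\mathbb Z_V$, and $\omega=e^{2\pi\mathrm i/V}$. Write $\mathrm{St}(n,c)$ for the real $n\times c$ matrices with orthonormal columns and $\mathcal M=\mathrm{St}(n,c)^V$. For $F\in\mathcal M$, set $[F]=[F_0,\dots,F_{V-1}]$, $P_v=F_vF_v^\top$, and $\bar P=V^{-1}\sum_vP_v$. The eigenvalues of $\bar P$ are $\mu_1\ge\mu_2\ge\cdots$.

### 3.1 The Coupling Terms

The Fourier slices and the TNN are

$$
A_\ell=\frac1V\sum_v\omega^{-\ell v}F_v,\qquad N(F)=\sum_{\ell\in\mathbb Z_V}\|A_\ell\|_* .
$$

With $M_\times=\frac1{V(V-1)}\sum_{u\ne v}P_uP_v$, DTMVC minimizes

$$
\sum_v\alpha_v^rE_v(F_v)-\gamma\operatorname{Tr}(H^\top M_\times H)+\lambda N\big((F_vR_v)_v\big)\tag{1}
$$

over $F\in\mathcal M$, $R_v\in\mathrm O(c)$, $H\in\mathrm{St}(n,c)$, and probability vectors $\alpha$. Here $r>1$, $\gamma\ge0$, and we take $\lambda>0$.

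The fitting energy $E_v$ is a quadratic form shifted to have minimum zero, plus $\beta(\sqrt c\,\|\mathcal W_v\|_F-\Phi_{3,v})$. In the latter term, $\beta\ge0$, $\|\mathcal W_v\|_F\le1$, and $\Phi_{3,v}$ is a cubic form bounded by $\sqrt c\,\|\mathcal W_v\|_F$. Choosing the sign of a minimizer of the quadratic part gives the only facts about the data that we need:

$$
0\le\min E_v\le\beta\sqrt c.\tag{2}
$$

The map $(F,R)\mapsto(F_vR_v)_v$ is continuous and open, and it preserves each $P_v$. Local minimization of the coupling terms over $(F,R)$ therefore reduces to local minimization over $\mathcal M$.

We can also eliminate $H$. We have $M_\times=\varphi(\bar P)$ with $\varphi(\mu)=\mu(V\mu-1)/(V-1)$. This function is nonpositive on $[0,1/V]$ and increases from zero on $[1/V,1]$. Since $\mu_c\ge1/V$,

$$
\Gamma(F):=\max_H\operatorname{Tr}(H^\top M_\times H)=\sum_{j\le c}\varphi(\mu_j)\le c.\tag{3}
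$$

### 3.2 Concave Surrogates

Parseval's identity gives $\sum_\ell A_\ell^*A_\ell=I_c$. Throughout, $g:[0,1]\to\mathbb R$ is continuous, strictly concave, differentiable at $1/2$, and zero at $0$. Define

$$
N_g(F)=\sum_\ell\operatorname{Tr}g(A_\ell^*A_\ell).
$$

The TNN corresponds to $g(t)=\sqrt t$. Other examples are the Schatten penalties $t^{p/2}$ with $0<p<2$, $\log(1+\sqrt t/\epsilon)$, and $\tanh\sqrt t$.

### 3.3 Rotors

A stack $F\in\mathcal M$ is a **$k$-rotor** if

$$
F_v=[\,QU^v,\ x_{1,v},\dots,x_{k,v}\,]\,S,\qquad x_{j,v}=a_j\cos\frac{2\pi\ell_jv}{V}+b_j\sin\frac{2\pi\ell_jv}{V}.\tag{4}
$$

Here $Q\in\mathrm{St}(n,c-k)$, $U\in\mathrm O(c-k)$ with $U^V=I$, $S\in\mathrm O(c)$, $a_j,b_j\in\mathbb R^n$, and the integer frequencies satisfy $0<\ell_1<\dots<\ell_k<V/2$. All views contain the range of $Q$. In a $0$-rotor they span the same subspace. Appendix A shows that

$$
N_g(F)=(c-k)g(1)+2k\,g(1/2),\qquad N(F)=c+k(\sqrt2-1).\tag{5}
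$$

A $1$-rotor is **regular** if $\ell_1\ne V/4$. Its vectors $a_1,b_1$ are then orthonormal, and $x_{1,v}$ visits $m=V/\gcd(V,2\ell_1)\ge3$ equally spaced lines in their plane. A $2$-rotor is **locked** if $a_1^\top b_2\ne0$, which forces $\ell_1+\ell_2=V/2$.

There are $1$-rotors exactly when $V\ge3$. There are locked $2$-rotors exactly when $c\ge2$ and $V\ge6$ is even.

## 4 LANDSCAPE ANALYSIS

### 4.1 Classification of Local Minimizers

**Theorem 1.** *The following statements hold for $N_g$ on $\mathcal M$.*

*(a) Every $0$-rotor, $1$-rotor, and locked $2$-rotor is a local minimizer. Among these, exactly the $0$-rotors are global minimizers.*

*(b) If $n\ge Vc$, there are no other local minimizers. For any $n$, there are no others with $\operatorname{rank}[F]\le n-2$.*

*(c) If $n(n-1)>Vc(c+1)$, then on each connected component of a set $\{N_g<a\}$, the minimum is attained at a $0$-rotor or a $1$-rotor.*

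The proof is in Appendix B. For $n\ge Vc$, the list does not depend on $g$, so replacing the TNN by a surrogate neither creates nor removes a local minimizer.

The obstruction comes from conjugate symmetry. A real direction oscillating at frequency $\ell$ contributes equal singular values to $A_\ell$ and $A_{-\ell}$. A concave penalty would decrease if they were made unequal, but real perturbations keep them equal.

### 4.2 Exact Alignment

A large change of the $R_v$ might escape a minimum that small changes cannot. We therefore consider the following function of the subspaces alone:

$$
\Psi_g(P_0,\dots,P_{V-1})=\min\{N_g(F):F\in\mathcal M,\ F_vF_v^\top=P_v\ \text{for all }v\}.
$$

**Theorem 2.** *Let $n\ge Vc$. A tuple of rank-$c$ orthogonal projectors is a local minimizer of $\Psi_g$ if and only if its members are all equal or are the projectors of a regular $1$-rotor. In particular, all local minimizers of $\Psi_g$ are global if and only if $V\in\{2,4\}$.*

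Appendix C contains the proof, and Table 1 collects the values.

**Table 1:** Local minimum values of the TNN for $c\ge2$ and $n\ge Vc$.

| Number of views | Joint minimization | Exact alignment |
|---|---|---|
| $2$ | $c$ | $c$ |
| $4$ | $c,\ \ c-1+\sqrt2$ | $c$ |
| odd, $\ge3$ | $c,\ \ c-1+\sqrt2$ | $c,\ \ c-1+\sqrt2$ |
| even, $\ge6$ | $c,\ \ c-1+\sqrt2,\ \ c-2+2\sqrt2$ | $c,\ \ c-1+\sqrt2$ |

### 4.3 Escape through Projection Products

Let $J=\lambda N-\gamma\Gamma$ be the complete coupling term of (1).

**Theorem 3.** *Consider a regular $1$-rotor visiting $m$ lines. Set $\kappa=1$ if $m=3$ and $\kappa=\sqrt2$ if $m\ge4$. The rotor is a local minimizer of $J$ when $\gamma<\kappa\lambda$, and is not one when $\gamma>\kappa\lambda$.*

See Appendix D for the proof. Both coupling terms favor equal subspaces, but they are not redundant. When $\gamma>\sqrt2\lambda$, the projection product destabilizes every spurious configuration in Theorem 2.

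## 5 CONSEQUENCES FOR THE CLUSTERING MODEL

We now restore the fitting energies.

**Theorem 4.** *Let $V\ge3$, $c\ge2$, and $b_\star=\sqrt6-1-\sqrt2\approx0.035$.*

*(a) Along every path in $\mathcal M$ from a $1$-rotor to a $0$-rotor, $N$ rises at least $b_\star$ above its initial value. Some such path rises exactly $b_\star$.*

*(b) If $\beta\sqrt c+\gamma<b_\star\lambda$, then for every dataset, (1) has a local minimizer whose value exceeds the optimum by more than $\lambda/3$.*

*(c) Let $\beta=0$, $\gamma<\lambda$, and $V\ne4$. Let $[Q,a]$ minimize $E_0$, with last column $a$. For every unit vector $b$ orthogonal to $[Q,a]$, (1) has a nonglobal local minimizer with $H=[Q,b]$.*

Appendix E gives the argument. In (c), one column of the embedding passed to $k$-means is arbitrary, apart from an orthogonality condition.

All six datasets of Anonymous (2027) have $n\ge Vc$ and $V\in\{3,5\}$, so the third row of Table 1 applies. The threshold for $\gamma/\lambda$ is $1$ with three views and $\sqrt2$ with five. The reported default $(\beta,\gamma,\lambda)=(1,10,0.01)$ lies well above it. The point $(0.001,0.01,1)$ of the reported parameter grid satisfies the hypothesis of Theorem 4(b) on all six datasets.

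## 6 CONCLUSION

For $n\ge Vc$, local minimization of the aligned TNN forces agreement in all but at most two directions, and exact alignment reduces this to one. The last direction can rotate stably unless there are two or four views. Changing the rank surrogate has no effect on it, whereas a sufficiently weighted projection product destabilizes it. We have not classified all local minimizers for $n<Vc$ or for $\gamma>0$, and we leave the case $\gamma=\kappa\lambda$ open. How often a given solver reaches a rotor is also left for future work.

## A DETAILED FOURIER STRUCTURE

We use two standard facts about Hermitian matrices $X$ with spectrum in $[0,1]$ (Carlen, 2010, Sec. 2). The map $X\mapsto\operatorname{Tr}g(X)$ is strictly concave. In every orthonormal basis, $\operatorname{Tr}g(X)\le\sum_ig(X_{ii})$. All projectors below are orthogonal.

### A.1 Atoms

For $0\le\ell\le V/2$, choose an SVD of $A_\ell$, taken real when $\ell\in\{0,V/2\}$. Write each nonzero term as $u_iz_i^\top$ with $\|u_i\|=1$, and call it an *atom*. It has a frequency $\ell_i$ and a *weight* $p_i=\|z_i\|^2$. Its *multiplicity* is $d_i=1$ if $\ell_i\in\{0,V/2\}$ and $d_i=2$ otherwise. Set $G_i=d_i\operatorname{Re}(\bar z_iz_i^\top)\succeq0$. Since $A_{-\ell}=\bar A_\ell$,

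$$
F_v=\sum_id_i\operatorname{Re}(\omega^{\ell_iv}u_iz_i^\top),\qquad \sum_iG_i=I_c,\qquad N_g(F)=\sum_id_ig(p_i).\tag{A.1}
$$

The range of $G_i$ is spanned by $\operatorname{Re}z_i$ and $\operatorname{Im}z_i$. Thus $\operatorname{rank}G_i\le d_i$. Also $\operatorname{Tr}G_i=d_ip_i$, so $\sum_id_ip_i=c$. From $\operatorname{Tr}(G_i-G_i^2)=\sum_{j\ne i}\operatorname{Tr}(G_iG_j)$ we obtain

$$
G_i\text{ is a projector}\iff G_iG_j=0\text{ for all }j\ne i.\tag{A.2}
$$

### A.2 Geometry of Rotors

Put $\theta_j=2\pi\ell_jv/V$ in (4). Then

$$
\begin{aligned}
2x_{i,v}^\top x_{j,v}={}&(a_i^\top a_j+b_i^\top b_j)\cos(\theta_i-\theta_j)+(b_i^\top a_j-a_i^\top b_j)\sin(\theta_i-\theta_j)\\
&+(a_i^\top a_j-b_i^\top b_j)\cos(\theta_i+\theta_j)+(a_i^\top b_j+b_i^\top a_j)\sin(\theta_i+\theta_j).
\end{aligned}
$$

The four trigonometric sequences are mutually orthogonal on $\mathbb Z_V$. The second vanishes identically exactly when $i=j$, and the fourth exactly when $\ell_i+\ell_j=V/2$. Set $\Sigma_{ij}=a_i^\top b_j$. It follows that (4) belongs to $\mathcal M$ if and only if

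$$
\begin{gathered}
Q^\top a_j=Q^\top b_j=0,\qquad a_i^\top a_j=b_i^\top b_j=\delta_{ij},\\
\Sigma=\Sigma^\top,\qquad \Sigma_{ij}=0\ \text{ unless }\ell_i+\ell_j=V/2 .
\end{gathered}\tag{A.3}
$$

The Fourier slices of $QU^v$ are $Q$ times the spectral projectors of $U$. The coefficient of $x_{j,v}$ at $\ell_j$ is $h_j=(a_j-\mathrm ib_j)/2$, which is orthogonal to $Q$ and has $\|h_j\|^2=1/2$. This proves (5).

### A.3 Stacks near a Rotor

Let $F$ tend to a $k$-rotor $F^\star$ along a sequence in $\mathcal M$. A common right rotation changes neither $N_g$ nor $\Gamma$, so we take $S=I$.

Call an atom of $F$ *heavy*, *middle*, or *light* according as its weight is near $1$, $1/2$, or $0$. By continuity of singular values, the heavy atoms have total multiplicity $c-k$. There is one middle atom at each rotor frequency. We number these $1,\dots,k$, so that $u_jz_j^\top\to h_je_{c-k+j}^\top$. Define

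$$
\delta=\sum_{\rm heavy}d_i(1-p_i),\qquad \eta=\sum_{\rm light}d_ip_i,\qquad \tau=\sum_{\rm light}d_i\sqrt{p_i}.
$$

Then

$$
\sum_{j\le k}(2p_j-1)=\delta-\eta,\qquad \eta\le\tau^2\le Vc\,\eta.\tag{A.4}
$$

Let $T_v$ be the contribution of the light atoms to $F_v$, so that $\|T_v\|_F\le\tau$.

The matrix $G=\sum_{\rm heavy}G_i$ has rank at most $c-k$ and tends to $\operatorname{diag}(I_{c-k},0)$. Its kernel therefore has a real orthonormal basis $L$ tending to $[e_{c-k+1},\dots,e_c]$. Heavy atoms annihilate $L$, and $\operatorname{Tr}((I-G)(I-LL^\top))=\delta$. Hence

$$
F_vL=\sum_{j\le k}2\operatorname{Re}(\omega^{\ell_jv}u_jz_j^\top L)+T_vL,\qquad 2p_j\le\operatorname{Tr}(L^\top G_jL)+\delta\quad(j\le k).\tag{A.5}
$$

## B PROOF OF THEOREM 1

*Proof.* **Part (a).** Concavity gives $g(p)\ge pg(1)$, so $N_g\ge cg(1)$. By (5) and $2g(1/2)>g(1)$, a $k$-rotor attains this bound exactly when $k=0$. Lemma 4 covers the other two types.

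**Part (b).** If a local minimizer has $\operatorname{rank}[F]\le n-2$, Lemmas 1 and 2 show that it is a $k$-rotor. Lemma 3 leaves only the listed types.

Now let $n\ge Vc$, and write $[F]=W([F]^\top[F])^{1/2}$ with $W\in\mathrm{St}(n,Vc)$. Append two zero rows to $F$. For any nearby $F'\in\mathrm{St}(n+2,c)^V$, the matrix $W([F']^\top[F'])^{1/2}$ is near $[F]$ and has the same Gram matrix as $[F']$. It is therefore feasible and has the same penalty as $F'$. Thus $F$ remains a local minimizer in dimension $n+2$, where the rank condition holds. The resulting $Q,a_j,b_j$ lie in the range of $[F]$, so the conclusion holds in $\mathbb R^n$.

**Part (c).** A component $\mathcal C$ is open, and $N_g=a$ on its boundary. Hence $N_g$ attains its minimum in $\mathcal C$. Choose a minimizer $F$ with the least rank $\rho=\operatorname{rank}[F]$.

Suppose that $\rho(\rho+1)>Vc(c+1)$. Counting dimensions gives a symmetric $K\ne0$, supported on the range of $[F]$, with $F_v^\top KF_v=0$ for all $v$. The stack $((I+tK)^{1/2}F_v)_v$ is feasible whenever $I+tK\succeq0$, and its penalty is

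$$
\sum_\ell\operatorname{Tr}g(A_\ell^*A_\ell+tA_\ell^*KA_\ell).
$$

Local minimality at $t=0$ and strict concavity force every $A_\ell^*KA_\ell$ to vanish. The penalty is then constant in $t$. Moving until $I+tK$ becomes singular lowers the rank, a contradiction.

Thus $c\le\rho\le n-2$, and (b) applies. If $F$ is a locked $2$-rotor, the Gram matrix of $[a_1,a_2,b_1,b_2]$ is $\Xi(1)$, where $\Xi(t)=\left(\begin{smallmatrix}I&t\Sigma\\t\Sigma&I\end{smallmatrix}\right)$. Since $n\ge c+2$, we can write $[a_1,a_2,b_1,b_2]=W\Xi(1)^{1/2}$ with $W\in\mathrm{St}(n,4)$ orthogonal to $Q$. By (A.3) and (5), the matrices $W\Xi(t)^{1/2}$, $0\le t\le1$, define a path of minimizers in $\mathcal C$. At $t=0$ the rotor is not locked, contradicting Lemma 3. □

**Lemma 1.** *Let $F$ be a local minimizer of $N_g$ with $\operatorname{rank}[F]\le n-2$. For every choice of atoms, each $G_i$ is a projector.*

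*Proof.* Suppose not. Among the atoms whose $G_i$ is not a projector, let atom $1$ have the largest weight.

**Step 1. A feasible curve.** Choose real orthonormal vectors $q,q'$ orthogonal to the range of $[F]$. Put $w=q$ if $d_1=1$, and $w=(q+\mathrm iq')/\sqrt2$ if $d_1=2$. In the latter case $w^\top w=0$. In both cases, $X_v=d_1\operatorname{Re}(\omega^{\ell_1v}wz_1^\top)$ satisfies $X_v^\top X_v=G_1$ and $F_v^\top X_v=0$. Therefore

$$
F_v(t)=(F_v+\sqrt t\,X_v)\,C_t,\qquad C_t=(I+tG_1)^{-1/2},
$$

is feasible for $t>0$ and tends to $F_v$ as $t\to0$.

**Step 2. The weights.** Since $C_t$ does not depend on $v$, each Fourier slice is a sum of the same number of rank-one terms as before. The left vector $u_1$ becomes $(u_1+\sqrt t\,w)/\sqrt{1+t}$, so the left vectors within each slice remain orthonormal. The right vectors become $\sqrt{1+t}\,C_tz_1$ and $C_tz_i$ for $i\ne1$. Their squared norms $p_i(t)$ are the diagonal entries of $A_\ell(t)A_\ell(t)^*$ in these orthonormal systems. Hence

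$$
p_i(t)\le1,\qquad \sum_id_ip_i(t)=c,\qquad N_g(F(t))\le\sum_id_ig(p_i(t)).
$$

For $i\ne1$,

$$
d_ip_i(t)=\operatorname{Tr}\big(G_i(I+tG_1)^{-1}\big)\le d_ip_i,
$$

with strict inequality exactly when $G_iG_1\ne0$. By (A.2), such an index exists, and for every such index $G_i$ is not a projector. Thus $p_1(t)>p_1$, and every weight that decreases was at most $p_1$.

**Step 3. Strict decrease.** We now know that $0<p_1<1$. Let $s$ be a supergradient of $g$ at $p_1$. The function $g(p)-sp$ increases strictly on $[0,p_1]$ and decreases strictly on $[p_1,1]$. Every change of weight in Step 2 therefore lowers it. Since the total weight is fixed, $N_g(F(t))<N_g(F)$ for all $t>0$, a contradiction. □

**Lemma 2.** *If each $G_i$ is a projector for every choice of atoms, then $F$ is a $k$-rotor for some $k$.*

*Proof.* By (A.1) and (A.2), the ranges of the $G_i$ decompose $\mathbb R^c$ orthogonally. Only atom $i$ acts on the range of $G_i$. There are three cases.

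- If $d_i=1$, then $z_i$ is a real unit vector and $F_vz_i=(\pm1)^vu_i$.
- If $d_i=2=\operatorname{rank}G_i$, then $z_i=(e+\mathrm ie')/\sqrt2$ with $e,e'$ real and orthonormal. Hence $F_v[e,e']=\sqrt2\,[\operatorname{Re}(\omega^{\ell_iv}u_i),-\operatorname{Im}(\omega^{\ell_iv}u_i)]=F_0[e,e']U_i^v$, where $U_i$ is a plane rotation with $U_i^V=I$.
- If $d_i=2$ and $\operatorname{rank}G_i=1$, a change of phase gives $z_i=e/\sqrt2$ with $e$ a real unit vector. Then $F_ve=\sqrt2\operatorname{Re}(\omega^{\ell_iv}u_i)$.

The first two cases assemble into $QU^v$, and the third gives the columns $x_{j,v}$.

It remains to show that atoms of the third kind have distinct frequencies. If two shared a frequency, we could rewrite their part of the SVD as

$$
\frac{ue^\top+u'e'^\top}{\sqrt2}=\sum_\pm\frac{u\mp\mathrm iu'}{\sqrt2}\Big(\frac{e\pm\mathrm ie'}2\Big)^{\!\top}.
$$

Both new atoms have $G_i=(ee^\top+e'e'^\top)/2$, which is not a projector. □

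**Lemma 3.** *A $k$-rotor with $k\ge2$ is not a local minimizer of $N_g$ unless it is a locked $2$-rotor.*

*Proof.* **Step 1. A feasible curve.** Let $X_v$ have columns $x_{j,v}$, and let $Y_v$ have columns $b_j\cos\theta_j-a_j\sin\theta_j$. By (A.3),

$$
X_v^\top X_v=Y_v^\top Y_v=I_k,\qquad X_v^\top Y_v=(-1)^v\Sigma,
$$

where $\Sigma=0$ for odd $V$. Let $D\in\mathbb R^{k\times k}$ be such that $\Sigma D$ is skew-symmetric. We may then replace $X_v$ by

$$
(X_v+\epsilon Y_vD)\,C_\epsilon,\qquad C_\epsilon=(I+\epsilon^2D^\top D)^{-1/2},
$$

and remain in $\mathcal M$. The slice of this block at $\ell_j$ is $h_je_j^\top(I+\mathrm i\epsilon D)C_\epsilon$. It has rank one and weight

$$
p_j(\epsilon)=\tfrac12+\tfrac12\epsilon^2(DD^\top-D^\top D)_{jj}+O(\epsilon^4).
$$

These weights sum to $k/2$. If some row of $D$ is nonzero while the column with the same index is zero, they are not all equal for small $\epsilon\ne0$. Jensen's inequality then gives a strict decrease of $N_g$.

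**Step 2. Choice of $D$.** If column $j$ of $\Sigma$ is zero, take $D=e_je_i^\top$ with any $i\ne j$.

Otherwise, by (A.3), each $j$ has exactly one partner $j'$ with $\Sigma_{jj'}\ne0$, and $\Sigma$ is invertible. At most one index is its own partner, since this requires frequency $V/4$. For $k=2$, the rotor is therefore locked. For $k\ge3$, choose $j\ne j'$ and $i\notin\{j,j'\}$, and set

$$
D=\Sigma^{-1}(e_je_i^\top-e_ie_j^\top).
$$

Row $j'$ of $D$ is nonzero and column $j'$ is zero. □

**Lemma 4.** *Every $1$-rotor and every locked $2$-rotor is a local minimizer of $N_g$.*

*Proof.* Use the notation of Section A.3.

**Step 1. Reduction to the middle weights.** The function $\tilde g(p)=g(p)-g'(1/2)p$ has its unique maximum at $1/2$, and $N_g-N_{\tilde g}$ is constant on $\mathcal M$. By concavity, there is $c_0>0$ with $\tilde g(p)\ge c_0p$ on $[0,1/2]$ and $\tilde g(p)\ge\tilde g(1)+c_0(1-p)$ on $[1/2,1]$. Thus

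$$
N_g(F)-N_g(F^\star)\ge c_0(\delta+\eta)-o(1)\sum_{j\le k}|2p_j-1|.
$$

It suffices to show that $|2p_j-1|=O(\delta+\eta)$. For $k=1$, this is immediate from (A.4). This case uses only the weights and multiplicities of the atoms of $F^\star$.

For $k=2$, (A.4) reduces the claim to an upper bound on each $2p_j-1$. By (A.5), it is enough to prove

$$
\operatorname{Tr}(L^\top G_jL)\le1+O(\eta),\qquad j=1,2.\tag{B.1}
$$

**Step 2. The constraint at frequency $V/2$.** Write $u_1z_1^\top L=w_1(1,\xi)$ and $u_2z_2^\top L=w_2(\zeta,1)$, where $w_j\to h_j$ and $\xi,\zeta\to0$. By (A.3),

$$
s:=w_1^\top w_2\longrightarrow-\tfrac{\mathrm i}2\Sigma_{12}\ne0.
$$

Substitute (A.5) into $(F_vL)^\top F_vL=I_2$ and take the coefficient of $(-1)^v$. None of $0$, $\pm2\ell_1$, $\pm2\ell_2$, $\pm(\ell_1-\ell_2)$ equals $V/2$ modulo $V$. Therefore

$$
\operatorname{Re}\left[s\begin{pmatrix}2\zeta&1+\xi\zeta\\1+\xi\zeta&2\xi\end{pmatrix}\right]=O(\tau).
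$$

Put $y=|\operatorname{Im}\xi|+|\operatorname{Im}\zeta|$. Since $\operatorname{Im}s$ stays away from zero, the diagonal entries give $y\le O(\tau)+o(1)|\operatorname{Re}s|$. The off-diagonal entry gives $|\operatorname{Re}s|\le O(\tau)+o(1)y$. Hence $y=O(\tau)$.

**Step 3. The trace bound.** We have

$$
L^\top G_1L=2\|w_1\|^2\big[(1,\operatorname{Re}\xi)^\top(1,\operatorname{Re}\xi)+(0,\operatorname{Im}\xi)^\top(0,\operatorname{Im}\xi)\big]\preceq I_2.
$$

The first summand has rank one and is bounded by $I_2$, so its trace is at most $1$. The second has trace $O(\tau^2)=O(\eta)$. The same reasoning applies to $G_2$, which proves (B.1). □

## C PROOF OF THEOREM 2

*Proof.* Call $F$ an *optimal frame* for $P=(P_v)_v$ if it attains $\Psi_g(P)$. We claim that $P$ is a local minimizer of $\Psi_g$ if and only if every optimal frame is a local minimizer of $N_g$.

The forward implication follows from continuity of $F\mapsto P$. For the converse, suppose that $P^j\to P$ with $\Psi_g(P^j)<\Psi_g(P)$. By compactness, optimal frames for $P^j$ converge along a subsequence. Their limit is an optimal frame for $P$ and is not a local minimizer.

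**Necessity.** Let $P$ be a local minimizer with optimal frame $F$. By Theorem 1, we need only exclude two cases.

Suppose that $F$ is a locked $2$-rotor. Replacing $x_{2,v}$ by $(-1)^vx_{2,v}$ preserves $P$ and moves this column to frequency $\ell_1$. The rotating block then has the slice $[h_1,\bar h_2]$ at $\ell_1$, with squared singular values $(1\pm|\Sigma_{12}|)/2$. The penalty decreases strictly, contradicting optimality.

Suppose that $F$ is a $1$-rotor with frequency $V/4$. Its rotating column runs through $a_1,b_1,-a_1,-b_1$. Changing signs gives the sequence $a_1,b_1,a_1,b_1$, whose weights are $(1\pm a_1^\top b_1)/2$. If $a_1^\top b_1\ne0$, this contradicts optimality. If $a_1^\top b_1=0$, tilting $b_1$ toward $a_1$ lowers $\Psi_g$, contradicting local minimality.

**Sufficiency.** Equal projectors give the global minimum. Let $P$ come from a regular $1$-rotor. The nonzero eigenvalues of $\bar P$ are $1$, repeated $c-1$ times, and $1/2$, repeated twice.

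For any frame of $P$, the block matrix $\mathcal G=(A_\ell^*A_{\ell'})_{\ell,\ell'}$ has the same nonzero eigenvalues as $\sum_\ell A_\ell A_\ell^*=\bar P$. Its block-diagonal part is the average of its conjugates by the powers of $\operatorname{diag}(\omega^\ell I_c)_\ell$. Strict concavity gives

$$
N_g(F)\ge\operatorname{Tr}g(\bar P),
$$

with equality exactly when $\mathcal G$ is block diagonal. The rotor attains equality by (5). Hence, for every optimal frame, the slices have mutually orthogonal ranges, and the weights, counted with multiplicity, are the nonzero eigenvalues of $\bar P$.

Suppose that the weight $1/2$ came from two atoms of multiplicity one. Their left vectors would span the plane of $a_1,b_1$. The projection of $F_v$ onto this plane would then depend only on the parity of $v$. This is impossible, since its range visits at least three lines.

Thus there is a single atom of weight $1/2$ and multiplicity two. Step 1 of Lemma 4 shows that the frame is a local minimizer, and the claim applies. The value $\Psi_g(P)=\operatorname{Tr}g(\bar P)$ exceeds $cg(1)$. Finally, an integer $0<\ell<V/2$ with $\ell\ne V/4$ exists exactly when $V\notin\{2,4\}$. □

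## D PROOF OF THEOREM 3

*Proof.* Let $F^\star$ be the rotor, with $S=I$, and drop the subscript $1$. Write $x(\theta)=a\cos\theta+b\sin\theta$ and $\theta_v=2\pi\ell v/V$. Regularity means that $\omega^{2\ell}$ is not real. Moreover, $m=3$ exactly when $\omega^{3\ell}$ is real. We will use $\varphi'(1/2)=1$ and $\varphi'(1)>2$.

**Descent for $\gamma>\kappa\lambda$.** For small $t>0$, replace the rotating column by

$$
x(\theta_v-2t\sin2\theta_v)=(1+t)a\cos\theta_v+(1-t)b\sin\theta_v-t\,x(3\theta_v)+O(t^2).
$$

The first two terms together have TNN $\sqrt2+O(t^2)$, and the sequence $x(3\theta_v)$ has TNN $\kappa$. By the triangle inequality, $N$ increases by at most $\kappa t+O(t^2)$.

The shared eigenvalues of $\bar P$ remain $1$, and

$$
\mu_c\ge a^\top\bar Pa=\frac1V\sum_v\cos^2(\theta_v-2t\sin2\theta_v)=\frac12+t+O(t^2).
$$

By (3), $J$ changes by at most $(\kappa\lambda-\gamma)t+O(t^2)<0$.

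**Stability for $\gamma<\kappa\lambda$.** Suppose that $F\to F^\star$ along a sequence with $J(F)<J(F^\star)$. Use Section A.3. Let $uz^\top$ be the middle atom, with weight $p$ and with its phase chosen so that $z\to e_c/\sqrt2$.

**Step 1. The tensor term.** By (A.4), $2p=1+\delta-\eta$. Expanding the square roots gives

$$
N(F)-N(F^\star)\ge\Big(\frac1{\sqrt2}-\frac12-o(1)\Big)\delta+\tau-O(\eta)\ge(1-o(1))\tau.\tag{D.1}
$$

**Step 2. The left singular vectors.** List the heavy and middle atoms, adding the conjugate atom at frequency $-\ell_i$ whenever $d_i=2$. This gives $c+1$ terms, and we put the middle pair last. Let $B$ have their left vectors as columns and $Z$ their right vectors as rows. Let $\Omega$ and $\Lambda$ be the diagonal matrices of their phases $\omega^{\pm\ell_i}$ and their weights. Then

$$
F_v=B\Omega^vZ+T_v,\qquad Z^*Z=I+O(\tau^2).
$$

The matrix $K=B^*B-I$ is Hermitian with zero diagonal. Orthonormality of $F_v$ gives

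$$
Z^*\Omega^{-v}K\Omega^vZ=O(\tau)\quad\text{for all }v.\tag{D.2}
$$

Pass to a subsequence on which $\Omega$ is constant and $Z\to Z_\star$. The range of $\Omega^vZ_\star$ is $\mathbb C^{c-1}\oplus\mathbb C(\omega^{\ell v},\omega^{-\ell v})^\top$.

Suppose that a Hermitian matrix $K'$ with zero diagonal has zero compression to all these subspaces. Its leading $(c-1)\times(c-1)$ block is zero. Its off-diagonal block is zero because the vectors $(\omega^{\ell v},\omega^{-\ell v})$ span $\mathbb C^2$. Finally, $\operatorname{Re}(K'_{c+1,c}\,\omega^{2\ell v})=0$ for all $v$, so $K'=0$.

The linear map of $K$ in (D.2) is therefore injective at $Z_\star$, and uniformly bounded below nearby. Hence $K=O(\tau)$.

**Step 3. The sharp constant.** Set $w=(z^\top L)u$, so that $w\to h=(a-\mathrm ib)/2$. Let $q_j$ be the Fourier coefficients of $T_vL$. Then $\sum_j\|q_j\|\le\tau$ and $q_{-j}=\bar q_j$. The light atoms at frequency $\ell$ annihilate $\bar z$, and $\sqrt2\,\bar z-L\to0$. Thus $\|q_\ell\|\le o(1)\tau$.

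By (A.5), the coefficient of $\omega^{2\ell v}$ in $\|F_vL\|^2=1$ gives

$$
w^\top w+2w^\top q_\ell+2\bar w^\top q_{3\ell}=O(\tau^2).
$$

If $m\ge4$, the frequencies $\pm3\ell$ are distinct. Then $\|q_{3\ell}\|\le\tau/2$ and $2|\bar h^\top q_{3\ell}|\le\tau/\sqrt2$. If $m=3$, the vector $q_{3\ell}$ is real, and $2|\bar h^\top q_{3\ell}|\le\|q_{3\ell}\|\le\tau$. Since $|z^\top L|^2\to1/2$, both cases give

$$
\tfrac12|u^\top u|\le(1+o(1))\,\tau/\kappa.\tag{D.3}
$$

**Step 4. The consensus term.** Since $\bar P\succeq B\Lambda B^*$, the eigenvalue $\mu_{c+1}$ is at least the smallest eigenvalue of $\Lambda^{1/2}(I+K)\Lambda^{1/2}$. The leading block of this matrix tends to $I_{c-1}$. Its last $2\times2$ block has eigenvalues $p(1\pm|u^\top u|)$, which tend to $1/2$. Its off-diagonal block is $O(\tau)$ by Step 2. A Schur complement, (D.3), and $2p\ge1-\tau^2$ now give

$$
\mu_{c+1}\ge p(1-|u^\top u|)-O(\tau^2)\ge\tfrac12-(1+o(1))\,\tau/\kappa.
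$$

Put $\delta'=\sum_{j<c}(1-\mu_j)\ge0$. Since $\operatorname{Tr}\bar P=c$, we have $\mu_c\le\frac12+\delta'+(1+o(1))\tau/\kappa$. By (3),

$$
\Gamma(F)-\Gamma(F^\star)\le-2\delta'+(1+o(1))(\delta'+\tau/\kappa)\le(1+o(1))\,\tau/\kappa.
$$

Together with (D.1), this yields $J(F)-J(F^\star)\ge(\lambda-\gamma/\kappa-o(1))\tau\ge0$, a contradiction. □

## E PROOF OF THEOREM 4

*Proof.* Let $t_1\ge t_2\ge\cdots$ be the squared singular values of all $V$ slices. They lie in $[0,1]$ and sum to $c$. For $0\le j<c<j+d$, we claim that

$$
t_{j+1}=\dots=t_{j+d}\quad\Longrightarrow\quad N\ge j+\sqrt{d(c-j)}.\tag{E.1}
$$

Indeed, put $s=t_1+\dots+t_j\le j$. For $0\le i\le d$, the first $j+i$ terms sum to at most $s+i(c-s)/d\le j+i(c-j)/d$. The sequence is therefore majorized by the one with $j$ ones, $d$ copies of $(c-j)/d$, and zeros. Concavity of the square root gives (E.1).

Let $\mathcal B$ be the set of stacks for which $t_{c-1}>t_c=t_{c+1}>t_{c+2}$ and $t_c$ is the weight of an atom of multiplicity two. Conjugate symmetry makes $\mathcal B$ open in $\mathcal M$. It contains every $1$-rotor and no $0$-rotor. On its boundary, either $t_{c-1}=t_c=t_{c+1}$ or $t_c=t_{c+1}=t_{c+2}$. By (E.1),

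$$
\begin{aligned}
N&\ge c-1+\sqrt2 &&\text{on }\mathcal B,\\
N&\ge\min\{c-2+\sqrt6,\ c-1+\sqrt3\}=c-2+\sqrt6 &&\text{on }\partial\mathcal B.
\end{aligned}\tag{E.2}
$$

**Part (a).** Every path in question meets $\partial\mathcal B$, which gives the lower bound. For equality, take $[Q_0,q,a,b]\in\mathrm{St}(n,c+1)$ and $\theta_v=2\pi v/V$. For $0\le s\le\pi/2$, set

$$
F_v(s)=\big[\,Q_0,\ \ a\cos\theta_v+b\sin\theta_v,\ \ q\cos s+(b\cos\theta_v-a\sin\theta_v)\sin s\,\big].
$$

This path joins a $1$-rotor to a $0$-rotor. By Cauchy–Schwarz,

$$
N(F(s))=c-2+\cos s+\sqrt2\sqrt{1+\sin^2s}\le c-2+\sqrt6.
$$

**A trial point.** Let $[Q,a]$ minimize $E_0$, and let $b$ be a unit vector orthogonal to it. Put all the weight $\alpha$ on view $0$, and set

$$
F_v=[Q,\ a\cos\theta_v+b\sin\theta_v],\qquad R_v=I,\qquad H=[Q,b].\tag{E.3}
$$

This $H$ attains $\Gamma(F)=c-1+\varphi(1/2)\ge c-1$. By (2), the fitting term is at most $\beta\sqrt c$. Using $[Q,a]$ for $H$ and for all views instead shows that the optimum of (1) is at most $\beta\sqrt c+(\lambda-\gamma)c$.

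**Part (b).** The value of (1) at (E.3) is at most $\beta\sqrt c-\gamma(c-1)+\lambda(c-1+\sqrt2)$. Whenever the aligned stack lies in $\partial\mathcal B$, the value is at least $-\gamma c+\lambda(c-2+\sqrt6)$, which is larger by hypothesis.

Minimize (1) over the compact set where the aligned stack lies in $\overline{\mathcal B}$. A minimizer has its aligned stack in $\mathcal B$, so it is a local minimizer of (1). By (E.2), its value exceeds the optimum by at least

$$
(\sqrt2-1)\lambda-\beta\sqrt c>(\sqrt2-1-b_\star)\lambda>\lambda/3.
$$

**Part (c).** The stack in (E.3) is a regular $1$-rotor, and its fitting term is zero. At every feasible point, (1) is at least the value of $J$ on the aligned stack, with equality at (E.3). Since $\gamma<\lambda\le\kappa\lambda$, Theorem 3 shows that (E.3) is a local minimizer. Its value exceeds the optimum by at least $(\sqrt2-1)\lambda$. □
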